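# Global Feature Importance Cannot Be Recovered from Exponentially Many Local Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

Global feature importance is often obtained by averaging local scores over a population. Harel, Obolski and Gilad-Bachrach showed that this practice conflicts with the axioms of Marginal Contribution Importance (MCI): the MCI of a feature is not, in general, the mean of its local score. Their theorem leaves open whether MCI can be approximated in this way, or computed from several averages.

We answer both questions for standard value functions such as mutual information, allowing $k$ arbitrary local statistics and an arbitrary rule for combining their means. With $n$ features, the best approximation factor is exactly $\lceil 2^{n-1}/k\rceil$. A fixed additive error below one half requires $2^n/\sqrt n$ statistics, up to a factor $O(\log^3 n)$. Finally, for any $2^{\gamma n}$ statistics with $\gamma<1$, a single value of their means is compatible with *every* importance vector in $[C_\gamma/n,1]^n$, and hence with every ranking of the features. Our constant $C_\gamma$ is asymptotically optimal up to a factor of two.

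## 1 Introduction

A *feature importance* score describes how much a feature matters for predicting a target. Many scores are built from a value function, which measures the predictive power of each set of features. The Shapley value, used by SHAP [3], averages the gains obtained by adding a feature to such sets. MCI [2] takes the largest gain. It is characterized by three axioms intended for explaining data: Marginal Contribution, Elimination and Minimalism.

Scores are *local* when they describe one instance and *global* when they describe a population. Several methods link the two by averaging. Lundberg et al. [5] aggregate local attributions of tree models. Covert et al. [4] express their global score as the mean of local Shapley values of the loss, and Sutera et al. [6] give a local counterpart of impurity importance. Amoukou and Brunel [7] average within regions of the input space.

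The work closest to ours is that of Harel, Obolski and Gilad-Bachrach [1]. Their Theorem 1 states that the MCI axioms contradict the requirement that global values and global importances be the means of the local ones. Its basic version uses the same importance function locally and globally. Its extended version lets the two differ, but assumes that local value functions are realized by Dirac measures. That assumption fails for mutual information and explained variance, which vanish on Dirac measures. Both versions concern exact equality with a single average. Other impossibility results concern inferring model behavior from attributions [8] and ranking collinear features across models [9].

The number of expectations needed to determine a functional exactly is studied under the name *elicitation complexity*; see Frongillo and Kash [10]. Here we ask how much $k$ expectations reveal about MCI when they do not determine it. Table 1 lists the answers. We know of no earlier quantitative form of the local-global inconsistency.

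**Table 1.** What $k$ local averages reveal about MCI, for $n$ features and values in $[0,1]$.

| Goal | Result | Source |
|---|---|---|
| Equality with one average | Impossible | [1] |
| Approximation within a factor $\alpha$ | Possible if and only if $\alpha\ge\lceil 2^{n-1}/k\rceil$ | Theorem 1 |
| Fixed additive error in $(0,1/2)$ | The least $k$ is $\Omega(2^n/\sqrt n)$ and $O(2^n\log^3 n/\sqrt n)$ | Theorem 2 |
| Always excluding some vector of $[\varepsilon,1]^n$, with $k=2^{\gamma n}$, $\gamma<1$ | Possible only for $\varepsilon=O_\gamma(1/n)$ | Theorem 3 |

Section 2 sets up the framework. Section 3 treats the importance of one feature, and Section 4 treats all features together. Each of these two sections states the expected properties, presents the inconsistency with a proof sketch, and discusses it. Complete proofs are in the Appendix.

We make two contributions. (1) We extend the local-global theorem of [1] to an exact trade-off between the number of averages and the approximation factor, with no assumption about Dirac measures. (2) We show that exponentially many averages can leave the whole importance vector undetermined above a floor of order $1/n$.

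## 2 Framework

Let $F$ be a set of $n\ge2$ features. A **population** $D$ is a finitely supported distribution of a pair $(X,Y)\in\mathbb R^F\times\{0,1\}$. For $(x,y)$ in its support and $S\subseteq F$, put $p_S(x)=\Pr_D(Y=1\mid X_S=x_S)$.

Fix a loss $\ell:[0,1]\times\{0,1\}\to[0,\infty]$ that is proper, meaning that $q=p$ minimizes $\mathbb E\,\ell(q,Y)$ when $\Pr(Y=1)=p$. We assume the normalization $\ell(y,y)=0$ and $\ell(1/2,y)=1$. The local and global **value functions** are
$$\nu_D(x,y,S)=\ell(p_\emptyset,y)-\ell(p_S(x),y),\qquad \nu_D(S)=\mathbb E\,\nu_D(X,Y,S).$$
The Value Consistency property of [1] thus holds by definition. The base-two logarithmic loss gives the mutual information $\nu_D(S)=I(Y;X_S)$. The loss $4(q-y)^2$ gives four times the explained variance. All results hold for every loss satisfying our assumptions.

A **game** is a non-decreasing function $v:2^F\to[0,1]$ with $v(\emptyset)=0$. By properness, $\nu_D$ is a game. For a *context* $S\subseteq F\setminus\{f\}$ write $S+f=S\cup\{f\}$, and let
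$$\Delta_fv(S)=v(S+f)-v(S),\qquad \mathrm{MCI}(v,f)=\max_{S\subseteq F\setminus\{f\}}\Delta_fv(S).$$
We abbreviate $\mathrm{MCI}(\nu_D,f)$ to $\mathrm{MCI}(D,f)$. An **importance function** $\varphi$ assigns a number $\varphi(v,f)$ to each game $v$ on a subset $F'\subseteq F$ and each $f\in F'$.

The **record** of an instance is
$$\rho_D(x,y)=\big(x,\ y,\ (p_S(x))_{S\subseteq F}\big).$$
A **local score of dimension $k$** is any function $\psi$ from records to $\mathbb R^k$, where $k\geq1$. No continuity or other regularity is required. Its **summary** on $D$ is
$$\bar\psi(D)=\mathbb E\,\psi(\rho_D(X,Y)).$$

The record determines the entire local value function, so every local importance function in the sense of [1] is a local score. So are the conditional SHAP values of the Bayes predictor, their interaction values, their absolute values, and the indicators that make up their histograms. Any $k$ linear functionals of $\nu_D$ form a summary, obtained by applying the same functionals to the local value function.

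## 3 The Local-Global relation for one feature

A failure of exact averaging need not be serious. The variance is not the mean of a fixed statistic, but it is a simple function of two means. One might hope that a few averages likewise determine MCI, or at least its order of magnitude.

### 3.1 Expected properties

We keep Marginal Contribution and Elimination, recalled in Appendix A, and weaken the other two requirements on the importance function.

**Property 1 ($k$-Consistency).** For every $f\in F$ there are a local score $\psi$ of dimension $k$ and a function $G:\mathbb R^k\to\mathbb R$ such that, for every population $D$,
$$\varphi(\nu_D,f)=G(\bar\psi(D)).$$

Each feature may use its own $k$ statistics. The Importance Consistency property of [1] is a special case, with $k=1$ and $G$ the identity.

**Property 2 ($\alpha$-Minimalism).** We have $\varphi\le\alpha\varphi'$ for every importance function $\varphi'$ that satisfies Marginal Contribution and Elimination.

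The Minimalism axiom of [2] is the case $\alpha=1$. A larger $\alpha$ lets the score overstate importance by that factor.

### 3.2 The approximation inconsistency

**Theorem 1.** *An importance function satisfying Marginal Contribution, Elimination, $\alpha$-Minimalism and $k$-Consistency exists if and only if*
$$\alpha\ge\left\lceil \frac{2^{n-1}}{k}\right\rceil .$$

The local-global inconsistency of [1] is the case $k=\alpha=1$. Theorem 1 shows that with one average it persists for every $\alpha<2^{n-1}$. It also shows that any factor below two requires a separate statistic for each of the $2^{n-1}$ contexts.

*Proof sketch.* For each collection of contexts we build a population in which $f$ helps in exactly those contexts. Mixing these populations changes no record, so summaries are affine in the mixing weights. Let $r=\lceil 2^{n-1}/k\rceil$. A separation argument and Tverberg's theorem give two mixtures with equal summaries. In the first, some context belongs to the collection with probability one. In the second, every context belongs to it with probability at most $1/r$. For the converse, we split the contexts into $k$ blocks and sum the gains in each block. See Appendices B.2 and C.1.

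A large ratio could be harmless if both importances were small. The next theorem shows that the gap can cover nearly the whole range $[0,1]$. From now on, let
$$h=\left\lfloor\frac{n-1}{2}\right\rfloor,\qquad M=\binom{n-1}{h}=\Theta\!\left(\frac{2^n}{\sqrt n}\right).$$

**Theorem 2.** *Fix $f\in F$.*

1. *For every local score $\psi$ of dimension $k$ there are populations $D,D'$ with*
$$\bar\psi(D)=\bar\psi(D'),\qquad \mathrm{MCI}(D,f)=1,\qquad \mathrm{MCI}(D',f)\le\frac1{\lceil M/k\rceil}.$$
2. *For every $0<\varepsilon<1$ there is a local score of dimension $O(M\varepsilon^{-2}\log^3n)$ whose summary determines $\mathrm{MCI}(D,f)$ within $\varepsilon$ for every population $D$.*

By part 1, additive error $\varepsilon$ requires $k\ge(1-2\varepsilon)M$. When $k=o(M)$, no rule has asymptotically smaller worst-case error than the constant answer $1/2$. The proofs are in Appendices B.2 and C.2.

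### 3.3 Discussion of the relation for one feature

The argument of [1] rests on the non-linearity of a maximum. Our theorems identify what that non-linearity costs. The maximizing context depends on how the population is composed, and in our construction no record reveals the composition. The summary must therefore account for exponentially many contexts at once.

This also marks the scope of the results. If a local score is told a maximizing context $S^*$ of the population, then $\nu_D(x,y,S^*+f)-\nu_D(x,y,S^*)$ averages to MCI exactly. That score requires the global problem to be solved first. Our lower bounds concern scores that depend on $D$ only through the record. In particular, they do not cover scores that draw additional background instances from $D$.

## 4 The Local-Global relation for all features

An investigator may want only to rank the features, or to learn that one of them is not the most important. We now consider a requirement weaker than either of these.

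### 4.1 Expected properties

The **MCI vector** of $D$ is $(\mathrm{MCI}(D,f))_{f\in F}$. Every $t\in[0,1]^F$ is the MCI vector of some population: apply Lemma 1 of the Appendix to the game $v(S)=\max_{f\in S}t_f$, with $v(\emptyset)=0$. We ask only that a summary exclude one candidate.

**Property 3 ($\varepsilon$-Informativeness).** Let $0\le\varepsilon\le1$. A local score $\psi$ of dimension $k$ is *$\varepsilon$-informative* if, for every $s\in\mathbb R^k$, some $t\in[\varepsilon,1]^F$ is not the MCI vector of any population with summary $s$.

The excluded vector may depend on $s$. The property becomes weaker as $\varepsilon$ decreases.

### 4.2 The informativeness inconsistency

Write $V_m(d)=\sum_{a=0}^d\binom ma$ for the size of a Hamming ball.

**Theorem 3.**

1. *Let $R\ge1$ be an integer with $5nRk\,V_n(2R)\le M$. Then no local score of dimension $k$ is $\frac2{2R+1}$-informative. That is, for each such $\psi$ there is one $s\in\mathbb R^k$ such that every $t\in[\frac{2}{2R+1},1]^F$ has a population $D_t$ with*
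$$\bar\psi(D_t)=s\qquad\text{and}\qquad \mathrm{MCI}(D_t,f)=t_f\quad\text{for all }f\in F.$$
2. *For every integer $0\le d\le n-1$, some local score of dimension $\lceil n2^{n-1}/V_{n-1}(d)\rceil$ is $\varepsilon$-informative for all $\varepsilon<\frac1{d+1}$. Some local score of dimension one is $\varepsilon$-informative for all $\varepsilon<\frac2{n+1}$.*

*Proof sketch.* We start with a game in which all gains are small. Around well-separated contexts we insert bumps, each of which raises the importance of one chosen feature. We arrange the bumps in groups, with one bump per feature in each group. By the colorful Helly theorem, among any $k+1$ groups there is one whose bumps can be set freely while the others keep the summary fixed. A minimax argument spreads this compensation over many groups, until it is too small to affect any importance. Part 2 measures the gains of one feature on a covering code. See Appendices B.3 and C.3.

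The two parts locate the threshold within a factor of two. Let $H$ be the binary entropy function. Let $\varepsilon^*(n,k)$ be the supremum of those $\varepsilon$ for which an $\varepsilon$-informative local score of dimension $k$ exists.

**Corollary 4.** *Fix $0<\gamma<1$, and let $\delta\in(0,1/2)$ satisfy $H(\delta)=1-\gamma$. As $n\to\infty$,*
$$\frac{1-o(1)}{\delta n}\le\varepsilon^*\big(n,\lfloor2^{\gamma n}\rfloor\big)\le\frac{2+o(1)}{\delta n}.$$

### 4.3 Discussion of the relation for all features

For a numerical example, take $n=100$ and $R=5$. Any $10^{12}$ local statistics then have a summary that is compatible with every MCI vector in $[2/11,1]^{100}$. All $100!$ strict rankings occur among the populations with that summary. Label noise plays no part here, since one fixed model predicts the label perfectly in all these populations (Appendix B.3).

The condition $\gamma<1$ is necessary, because the $2^n-1$ values $\nu_D(S)$ with $S\ne\emptyset$ form a summary that determines MCI. A floor of order $1/n$ is also necessary, already for one statistic, by part 2 of Theorem 3. Passing from one statistic to $2^{\gamma n}$ therefore raises $\varepsilon^*$ by only a constant factor.

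## 5 Conclusion

The local-global inconsistency of [1] survives approximation, arbitrary local statistics and arbitrary post-processing of their means. We determined exactly when its relaxed axioms become compatible. We also showed that exponentially many averages can fail to exclude any ranking.

These are worst-case results, and our populations use features with very large finite alphabets. Structural assumptions can remove the obstruction. For example, MCI equals $v(\{f\})$ on submodular games, so one average suffices there. We leave open the case of small alphabets, the logarithmic gap in Theorem 2 and the factor of two in Corollary 4. The separate data-model theorem of [1] is not addressed here.

## Appendix A. Additional Properties

The following two properties are from Catav et al. [2]. In both, $v$ is a game on $F'\subseteq F$ and $f\in F'$.

**Property 4 (Marginal Contribution).** $\varphi(v,f)\ge v(F')-v(F'\setminus\{f\})$.

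**Property 5 (Elimination).** If $f\in F''\subseteq F'$ and $v''$ is the restriction of $v$ to subsets of $F''$, then $\varphi(v,f)\ge\varphi(v'',f)$.

MCI satisfies both. Conversely, restricting to $F''=S+f$ shows that any $\varphi$ satisfying both has $\varphi(v,f)\ge\Delta_fv(S)$ for every context $S$. Hence $\varphi\ge\mathrm{MCI}$, as shown in [2]. It follows that $\alpha$-Minimalism is equivalent to $\varphi\le\alpha\,\mathrm{MCI}$.

## Appendix B. Proofs of the Inconsistencies

Besides strict separation of compact convex sets and the finite minimax theorem, we use three published results.

**Tverberg's theorem [14].** A finite family of at least $(r-1)(d+1)+1$ points in a $d$-dimensional affine space, with repetitions allowed, can be partitioned into $r$ parts whose convex hulls have a common point. The case $d=0$ is trivial.

**Colorful Helly theorem (Lovász; see [15]).** Consider $k+1$ nonempty finite families of compact convex sets in $\mathbb R^k$. If every choice of one set from each family has a common point, then all the sets of some one family have a common point.

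**Ball's partition lemma (see [16, Lemma 3]).** Let $(w_{ij})$ be a nonnegative square matrix with zero diagonal and row sums at most one. For every integer $r\ge1$, its indices can be partitioned into $r$ classes so that $\sum_{j\in Q}w_{ij}\le2/r$ for every class $Q$ and every $i\in Q$.

### B.1 Realizing games by populations

The construction uses the classical secret-sharing scheme for a general access structure [11, 12]. Rauh [13] used secret sharing in a related way, to study how features share information about a target.

**Lemma 1.** *One can assign a population $P_v$ to each game $v$ so that the following holds. If $W$ is a random game taking finitely many values and $D=\mathbb E P_W$ is the corresponding mixture, then for every local score $\psi$,*
$$\nu_D=\mathbb EW\qquad\text{and}\qquad\bar\psi(D)=\mathbb E\,\bar\psi(P_W).$$

*Proof.* First let $u$ be a $\{0,1\}$-valued game, and define $P_u$ as follows. Draw a fair bit $Y$. For each inclusion-minimal set $A$ with $u(A)=1$, draw bits $(\xi_{A,g})_{g\in A}$ uniformly subject to having sum $Y$ modulo two. Given $Y$, these draws are independent for different $A$. The feature $X_g$ encodes the pair $\big(u,(\xi_{A,g})_{A\ni g}\big)$, through one fixed injection of all such pairs into $\mathbb R$.

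If $u(S)=1$, then $S$ contains a minimal set $A$, so $X_S$ determines $Y$. If $u(S)=0$, then $S$ misses an element of every $A$, so the bits visible in $X_S$ are uniform and independent of $Y$.

Now consider a mixture $D=\sum_u\lambda_uP_u$ over $\{0,1\}$-valued games. Every nonempty set of features reveals $u$, and $p_\emptyset=1/2$. Hence an instance $(x,y)$ from the component $P_u$ has
$$p_S(x)=\begin{cases}y&\text{if }u(S)=1,\\ 1/2&\text{if }u(S)=0.\end{cases}$$
Its record does not depend on $\lambda$, and its local value function is $u$. Therefore
$$\nu_D=\sum_u\lambda_uu,\qquad\bar\psi(D)=\sum_u\lambda_u\bar\psi(P_u).\tag{1}$$

For a general game $v$, let $\theta$ be uniform on $(0,1]$ and put $u_\theta(S)=\mathbf 1[v(S)\ge\theta]$. Each $u_\theta$ is a $\{0,1\}$-valued game, and $\mathbb Eu_\theta=v$. Define $P_v=\mathbb EP_{u_\theta}$. Every mixture of these populations has the form covered by (1), and both expressions in (1) are linear in $\lambda$. The lemma follows. ∎

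All local value functions in this construction are monotone and vanish on $\emptyset$. They are thus "globally admissible" in the terminology of [1].

### B.2 Lower bounds in Theorems 1 and 2

When the map $\sigma$ below is additive, the next lemma is related to the asymmetry bound of Gluskin and Litvak [17] for polytopes with few vertices. Non-linear local scores require an arbitrary $\sigma$.

**Lemma 2.** *Let $J$ be a nonempty finite set, let $\sigma:2^J\to\mathbb R^k$ be any map, and put $r=\lceil|J|/k\rceil$. There are random subsets $Z,Z'$ of $J$ such that $\mathbb E\sigma(Z)=\mathbb E\sigma(Z')$ and*
$$\max_{j\in J}\Pr(j\in Z)=1,\qquad\max_{j\in J}\Pr(j\in Z')\le\frac1r.$$

*Proof.* After subtracting a constant, we may assume $\sigma(\emptyset)=0$. Define the compact convex sets
$$K=\{\mathbb E\sigma(Z'):\Pr(j\in Z')\le1/r\text{ for all }j\},\qquad K_j=\operatorname{conv}\{\sigma(z):j\in z\subseteq J\}.$$
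We must show that $K$ meets some $K_j$. Suppose it meets none. Since $0\in K$, strict separation and rescaling give vectors $a_j$ with
$$\langle a_j,s\rangle<1\quad(s\in K),\qquad\langle a_j,s\rangle>1\quad(s\in K_j).\tag{2}$$

As $\sigma(J)\in K_j$, each number $\beta_j=\langle a_j,\sigma(J)\rangle$ is positive. The points $a_j/\beta_j$ lie in the hyperplane $\{a:\langle a,\sigma(J)\rangle=1\}$, which has dimension $k-1$. Also $|J|\ge(r-1)k+1$. Tverberg's theorem gives a partition $z_1,\dots,z_r$ of $J$ and a point $a$ lying in $\operatorname{conv}\{a_j/\beta_j:j\in z_m\}$ for every $m$. Thus, for every $m$,
$$a=\sum_{j\in z_m}\mu_ja_j,\qquad\text{where }\mu_j\ge0\text{ and }c_m:=\sum_{j\in z_m}\mu_j>0.$$

Let $c=\min_mc_m$. The first inequality in (2), applied to a part with $c_m=c$, gives $\langle a,s\rangle<c$ for all $s\in K$. Since $\sigma(z_m)\in K_j$ for each $j\in z_m$, the second gives $\langle a,\sigma(z_m)\rangle>c_m\ge c$ for every $m$.

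A uniformly random part of the partition contains each $j$ with probability $1/r$. So the point $s=\frac1r\sum_m\sigma(z_m)$ belongs to $K$, yet it satisfies $\langle a,s\rangle>c$. This is a contradiction. ∎

*Proof of necessity in Theorem 1.* Fix $f$ and the local score $\psi$ supplied by $k$-Consistency. Let $J$ be the set of all $2^{n-1}$ contexts, and put $r=\lceil2^{n-1}/k\rceil$. For $z\subseteq J$ and $S\in J$ define
$$v_z(S)=\frac{|S|}n,\qquad v_z(S+f)=\frac{|S|+\mathbf 1[S\in z]}n.$$
Adding a feature other than $f$ raises $|S|$ by one and lowers the indicator by at most one. Hence $v_z$ is a game, and $\Delta_fv_z(S)=\mathbf 1[S\in z]/n$.

Apply Lemma 2 to $\sigma(z)=\bar\psi(P_{v_z})$, and set $D=\mathbb EP_{v_Z}$ and $D'=\mathbb EP_{v_{Z'}}$. By Lemma 1 these populations have equal summaries, and
$$\mathrm{MCI}(D,f)=\frac1n,\qquad\mathrm{MCI}(D',f)\le\frac1{rn}.$$
Appendix A and $k$-Consistency give
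$$\frac1n\le\varphi(\nu_D,f)=\varphi(\nu_{D'},f)\le\frac\alpha{rn}.$$
Therefore $\alpha\ge r$. ∎

*Proof of Theorem 2, part 1.* Let $J$ consist of the $M$ contexts of size $h$. For $z\subseteq J$ and $S\subseteq F\setminus\{f\}$ define
$$v_z(S)=\mathbf 1[|S|>h],\qquad v_z(S+f)=\mathbf 1[|S|>h]+\mathbf 1[S\in z].$$
This is a game, since the members of $z$ have size $h$ and their proper supersets have larger size. It satisfies $\Delta_fv_z(S)=\mathbf 1[S\in z]$. Apply Lemma 2 to $\sigma(z)=\bar\psi(P_{v_z})$. By Lemma 1, the populations $\mathbb EP_{v_Z}$ and $\mathbb EP_{v_{Z'}}$ have the required properties. ∎

### B.3 Lower bound in Theorem 3

Write $[L]=\{1,\dots,L\}$. For an array $z$ indexed by $[L]\times F$, let $z_i$ denote its $i$th row.

**Lemma 3.** *Let $r,k,L$ be positive integers with $L>rk$, and let $\sigma:\{0,1\}^{[L]\times F}\to\mathbb R^k$ be any map. There are $i\in[L]$ and $s\in\mathbb R^k$ with the following property. For every $\tau\in[0,1]^F$, some random binary array $Z$ satisfies*
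$$\mathbb E\sigma(Z)=s,\qquad\mathbb EZ_i=\tau,\qquad\mathbb EZ_{j,f}\le\frac2r\quad\text{for all }j\ne i,\ f\in F.$$

*Proof.* **Step 1: among any $k+1$ rows, one can be set freely.** Let $I\subseteq[L]$ have size $k+1$. For $i\in I$ and $\omega\in\{0,1\}^F$, put
$$K^I_{i,\omega}=\operatorname{conv}\{\sigma(z):z_i=\omega,\ z_j=0\text{ for all }j\notin I\}.$$
These sets form $k+1$ families, indexed by $i\in I$. Choose one set $K^I_{i,\omega_i}$ from each family. All the chosen sets contain $\sigma(z)$, where $z$ has rows $\omega_i$ for $i\in I$ and zero rows elsewhere. The colorful Helly theorem therefore gives an index $i(I)\in I$ and a point $s_I$ such that
$$s_I\in K^I_{i(I),\omega}\quad\text{for every }\omega\in\{0,1\}^F.\tag{3}$$
Fix such a choice for each $I$, and let $\mathcal I_i=\{I:i(I)=i\}$.

**Step 2: spreading the other rows.** We claim that, for some $i$, there is a distribution on $\mathcal I_i$ with
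$$\Pr(j\in I)\le2/r\quad\text{for all }j\ne i.\tag{4}$$
Suppose not. For each $i$, the minimax theorem then gives a probability vector $(w_{ij})_{j\ne i}$ such that
$$\sum_{j\in I\setminus\{i\}}w_{ij}>2/r\quad\text{for all }I\in\mathcal I_i.\tag{5}$$
If $\mathcal I_i$ is empty, any probability vector will do. Set $w_{ii}=0$ and apply Ball's partition lemma. Since $L>rk$, some class contains a set $I$ of size $k+1$. For $i=i(I)$, the partition lemma bounds the sum in (5) by $2/r$. This contradiction proves the claim.

**Step 3: mixing.** Take $i$ and the distribution in (4), and let $s=\mathbb Es_I$. Neither $i$ nor $s$ depends on $\tau$. Given $\tau$, draw $I$ from this distribution. Independently draw $\omega\in\{0,1\}^F$ with mean $\tau$.

By (3), conditionally on $(I,\omega)$ we can draw an array $Z$ with $Z_i=\omega$, with zero rows outside $I$, and with $\mathbb E[\sigma(Z)\mid I,\omega]=s_I$. Then $\mathbb E\sigma(Z)=s$ and $\mathbb EZ_i=\tau$. For $j\ne i$ we have $\mathbb EZ_{j,f}\le\Pr(j\in I)\le2/r$. ∎

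**Lemma 4.** *Let $R,L$ be positive integers with $nL\,V_n(2R)\le M$. There is an affine map $z\mapsto v_z$ from $[0,1]^{[L]\times F}$ to games with $v_z(F)=1$, such that for every $g\in F$ with $\max_iz_{i,g}\ge\frac1{2R}$,*
$$\mathrm{MCI}(v_z,g)=\frac{1+2R\max_iz_{i,g}}{2R+1}.$$

*Proof.* The hypothesis gives $V_n(2R)<2^n$, so $2R\le n-1$. Hence $R\le h$ and $h+R\le n-1$.

For each $(i,f)\in[L]\times F$ we choose a center $C_{i,f}\subseteq F\setminus\{f\}$ of size $h$, so that any two centers are at Hamming distance greater than $2R$. This can be done greedily. At each step there are $M$ candidates, and each of the fewer than $nL$ earlier centers excludes at most $V_n(2R)$ of them. Sets of equal size are at even distance, so all distances between centers are at least $2R+2$.

For $S\subseteq F$, write $d_{i,f}(S)=|(S\setminus\{f\})\triangle C_{i,f}|$, and let $a_+=\max\{a,0\}$. Define a base function and bumps by
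$$B(S)=\min\{2R+1,\ (|S|-h+R)_+\},\qquad
b_{i,f}(S)=\begin{cases}(R-d_{i,f}(S))_+&\text{if }f\in S,\\-(R-d_{i,f}(S))_+&\text{if }f\notin S,\end{cases}$$
and set
$$v_z=\frac1{2R+1}\Big(B+\sum_{i,f}z_{i,f}\,b_{i,f}\Big).$$

If $b_{i,f}(S)\ne0$, then $d_{i,f}(S)\le R-1$, and so
$$|S\triangle C_{i,f}|\le R\qquad\text{and}\qquad h-R+1\le|S|\le h+R.\tag{6}$$
In particular, all bumps vanish at $\emptyset$ and at $F$. Thus $v_z(\emptyset)=0$ and $v_z(F)=1$.

Fix $g$ and $S\subseteq F\setminus\{g\}$, and put $\Gamma=(2R+1)\Delta_gv_z(S)$. Call a bump *active* if it is nonzero at $S$ or at $S+g$. By (6), the centers of two active bumps would be within distance $2R+1$, so at most one bump is active. If one is, then (6) gives $h-R\le|S|\le h+R$, and hence $\Delta_gB(S)=1$. There are three cases.

- No bump is active. Then $\Gamma=\Delta_gB(S)\in\{0,1\}$.
- The active bump is $b_{i,f}$ with $f\ne g$. Adding $g$ changes $d_{i,f}$ by one and does not change whether $f$ is present. So $|\Delta_gb_{i,f}(S)|\le1$ and $0\le\Gamma\le2$.
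- The active bump is $b_{i,g}$. Then $\Gamma=1+2z_{i,g}(R-d_{i,g}(S))$, which lies in $[1,\,1+2Rz_{i,g}]$. The upper value is attained at $S=C_{i,g}$.

All gains are nonnegative, so $v_z$ is a game. If $\max_iz_{i,g}\ge1/(2R)$, then $1+2R\max_iz_{i,g}\ge2$, and this is the largest value of $\Gamma$. ∎

*Proof of Theorem 3, part 1.* Put $r=4R$ and $L=4Rk+1$. Since $L\le5Rk$, Lemma 4 applies. Use Lemma 3 with $\sigma(z)=\bar\psi(P_{v_z})$ to obtain $i$ and $s$.

Given $t\in[\frac2{2R+1},1]^F$, set
$$\tau_f=\frac{(2R+1)t_f-1}{2R}\in\Big[\frac1{2R},1\Big].$$
Let $Z$ be the random array that Lemma 3 gives for $\tau$, and put $D_t=\mathbb EP_{v_Z}$. By Lemma 1, $\bar\psi(D_t)=s$ and $\nu_{D_t}=\mathbb Ev_Z=v_{\mathbb EZ}$.

Row $i$ of $\mathbb EZ$ is $\tau$, and every other entry is at most $2/r=1/(2R)$. Thus $\max_j\mathbb EZ_{j,f}=\tau_f$ for every $f$. Lemma 4 gives
$$\mathrm{MCI}(D_t,f)=\frac{1+2R\tau_f}{2R+1}=t_f.\qquad∎$$

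Since $v_z(F)=1$, every component $P_u$ of $D_t$ has $u(F)=1$. The model that reads $u$ and adds, modulo two, the bits of a designated minimal set of $u$ therefore predicts $Y$ perfectly on every $D_t$.

## Appendix C. Matching Constructions

Every summary in this appendix consists of linear functionals of $\nu_D$. Each therefore comes from a local score, as noted in Section 2.

### C.1 Sufficiency in Theorem 1

Let $r=\lceil2^{n-1}/k\rceil$. For each $f$, split the contexts into $k$ blocks $\mathcal B_1,\dots,\mathcal B_k$, possibly empty, each of size at most $r$. For a game $v$ on $F'\ni f$, define
$$\varphi(v,f)=\max_{1\le a\le k}\ \sum_{S\in\mathcal B_a,\ S\subseteq F'}\Delta_fv(S).$$
All terms are nonnegative, so $\mathrm{MCI}\le\varphi\le r\,\mathrm{MCI}$. This gives Marginal Contribution, and $\alpha$-Minimalism for every $\alpha\ge r$. Eliminating features only deletes terms, which gives Elimination. The $k$ block sums are linear in $v$, so $k$-Consistency holds with $G=\max$. ∎

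### C.2 Theorem 2, part 2

We use two standard facts. First, the subsets of an $(n-1)$-element set can be partitioned into $M$ chains under inclusion [18]. Second, for any $N\ge2$ vectors in a Euclidean space and any $0<\eta<1$, some linear map into dimension $O(\eta^{-2}\log N)$ preserves their squared norms within a factor $1\pm\eta$ [19]. Using such a map to approximate a matrix entrywise by one of low rank is a known technique; see [20].

Let $q=\lfloor\log_2n\rfloor+1$. Consider the dyadic intervals $\{j2^l+1,\dots,(j+1)2^l\}$ with $0\le l<q$ that meet $[n]$. Each $[a]$ with $a\le n$ is a disjoint union of at most $q$ of them. Let $\mathbf u_a$ be the indicator vector of the intervals used. Let $\mathbf v_b$ be the indicator vector of the $q$ intervals containing $b$. Then
$$\langle\mathbf u_a,\mathbf v_b\rangle=\mathbf 1[b\le a],\qquad\|\mathbf u_a\|^2\le q,\qquad\|\mathbf v_b\|^2\le q.$$
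Apply the second fact to the $2n^2$ vectors $\mathbf u_a\pm\mathbf v_b$, with $\eta=\varepsilon/(2q)$. We obtain a linear map $A$ into dimension $O(\varepsilon^{-2}\log^3n)$. By polarization,
$$\big|\langle A\mathbf u_a,A\mathbf v_b\rangle-\mathbf 1[b\le a]\big|\le\frac\eta2\big(\|\mathbf u_a\|^2+\|\mathbf v_b\|^2\big)\le\frac\varepsilon2.$$

For a sequence $0=w_0\le w_1\le\dots\le w_m\le1$ with $m\le n$, store the vector
$$\sum_{b=1}^m(w_b-w_{b-1})A\mathbf v_b,$$
which is linear in $w$. The increments are nonnegative and sum to at most one. Hence the inner product of this vector with $A\mathbf u_a$ is within $\varepsilon/2$ of $w_a$.

Partition the contexts into $M$ chains. Each chain $S_1\subset\dots\subset S_m$ has $m\le n$. For each chain, store the vectors for the two sequences $w_a=\nu_D(S_a)$ and $w_a=\nu_D(S_a+f)$. These $O(M\varepsilon^{-2}\log^3n)$ linear functionals determine every gain $\Delta_f\nu_D(S)$ within $\varepsilon$. They therefore determine the largest gain within $\varepsilon$. ∎

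### C.3 Theorem 3, part 2, and Corollary 4

Fix $f$. Let $t$ equal $1$ at $f$ and $\varepsilon$ elsewhere, and let $t'$ equal $\varepsilon$ everywhere. It suffices to find a local score for which no summary is compatible with both $t$ and $t'$.

Suppose $v=\nu_D$ has MCI vector $t$. Then some context $C$ has $v(C)=0$ and $v(C+f)=1$. All gains of the other features are at most $\varepsilon$. So, for any context $T$,
$$v(T)\le v(T\cup C)\le\varepsilon|T\setminus C|,\qquad v(T+f)\ge v((T\cap C)+f)\ge1-\varepsilon|C\setminus T|.$$
Subtracting gives
$$\Delta_fv(T)\ge1-\varepsilon|T\triangle C|.\tag{7}$$
If instead the MCI vector is $t'$, then $\Delta_fv(T)\le\varepsilon$ for every $T$.

Draw $\lceil n2^{n-1}/V_{n-1}(d)\rceil$ contexts uniformly and independently. A fixed context is at distance greater than $d$ from all of them with probability at most $e^{-n}$. Since $2^{n-1}e^{-n}<1$, some outcome $\mathcal T$ has a member within distance $d$ of every context. Use the summary $(\Delta_f\nu_D(T))_{T\in\mathcal T}$. Under $t$, inequality (7) makes some coordinate at least $1-\varepsilon d$. Under $t'$, all coordinates are at most $\varepsilon$. The two cases are incompatible when $\varepsilon<1/(d+1)$.

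In dimension one, use $\Delta_f\nu_D(\emptyset)+\Delta_f\nu_D(F\setminus\{f\})$. Under $t$ it is at least $2-\varepsilon(n-1)$, by (7). Under $t'$ it is at most $2\varepsilon$. The two cases are incompatible when $\varepsilon<2/(n+1)$. ∎

*Proof of Corollary 4.* Let $k=\lfloor2^{\gamma n}\rfloor$. We use the standard estimates $M=2^{n-o(n)}$ and $V_n(\beta n+O(1))=2^{(H(\beta)+o(1))n}$, the latter for fixed $0<\beta<1/2$.

If $0<\beta<\delta$, then $\gamma+H(\beta)<1$. So $R=\lfloor\beta n/2\rfloor$ satisfies the hypothesis of Theorem 3, part 1, for large $n$. A score that is not $\varepsilon$-informative is not informative for any larger parameter either. Hence $\limsup n\varepsilon^*(n,k)\le2/\beta$.

If $\delta<\beta<1/2$, then $1-H(\beta)<\gamma$. For $d=\lfloor\beta n\rfloor$ and large $n$, the score in part 2 has dimension at most $k$, and we pad it with zeros. Hence $\liminf n\varepsilon^*(n,k)\ge1/\beta$.

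Letting $\beta\to\delta$ in both bounds completes the proof. ∎
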